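# On the Limits of the Quasi 2-Code for Graphs with One Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel with $m$ memories in which only two words $u,v$ of length $m+1$ are distinguishable is represented by a graph $G(u,v)$ with one edge. Cao, Chen and Bai constructed a quasi 2-code for every such graph and proved that it achieves the zero-error capacity for every $v$ when $u$ is constant. We study how far this theorem extends. If $u$ is nonconstant and has a period $P\le (m+1)/6$, we construct a word $v$ for which the code is not optimal. As $P/m\to0$, the ratio of the capacity of this graph to the rate of the code tends to $2\log_2\varphi\approx1.388$, where $\varphi$ is the golden ratio. We also show that the theorem holds for all long prefixes of an infinite sequence only if the sequence is constant. In the other direction, the code achieves the capacity whenever $u$ and $v$ differ in one symbol, or share a prefix or suffix of length at least $2m/3$. It can fail when they differ in two symbols and share a prefix of length $(m-1)/2$. Finally, we improve both bounds for the unsolved graph $G(001,100)$, whose capacity lies between $0.3569$ and $0.3920$.

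**Index Terms:** zero-error capacity, channel with memory, graph with one edge, periods of words

## I. Introduction

Let $\mathcal X$ be a finite alphabet with at least two symbols. A channel with $m\geq1$ memories is described by a graph on $\mathcal X^{m+1}$ whose edges join the words that can never be confused. Two input sequences are distinguishable if they contain the two ends of an edge at the same position. The zero-error capacity is the exponential growth rate of the largest set of pairwise distinguishable sequences. All logarithms have base 2.

Shannon [1] posed the problem for memoryless channels, and Lovász [2] solved it for the pentagon. Channels with memory were introduced into the subject by Ahlswede, Cai and Zhang [3]. Binary channels with one memory were settled in [3]–[5], and some binary channels with two memories were treated in [6], [7]. For arbitrary memory, Wu, Cao, Liu and Bai [8] recently determined the capacity of the star graphs that join one word to all the others.

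The work closest to ours is that of Cao, Chen and Bai [6] on the graph $G(u,v)$ whose only edge is $uv$. They built a code from two strings, called the quasi 2-code, and we denote its rate by $R_2$. They proved that the capacity $C$ equals $R_2$ whenever $u$ is constant. They also proved $C=R_2$ in ten of the eleven cases of binary channels with two memories. In the last case, $G(001,100)$, they obtained $0.346\approx\frac{\log14}{11}\le C\le0.406$, and these are the best earlier bounds that we know of. They asked for a general upper bound that matches $R_2$ on many more graphs.

Call $u$ *universal* if $C=R_2$ for every $v\ne u$ of the same length. Constant words are universal by [6]. Our examples show that there is little room to weaken this hypothesis on $u$ alone. No nonconstant word of period at most one sixth of its length is universal. Only an exponentially small fraction of long words can be universal. Every nonconstant infinite sequence has infinitely many prefixes that are not universal.

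Hypotheses on the pair $u,v$ allow much more. We prove the matching upper bound for all pairs at Hamming distance one and for all pairs with a sufficiently long common prefix or suffix. Table I lists the results, with $L=m+1$.

**Table I. Summary of results**

| Assumption | Conclusion | Theorem |
|---|---|---|
| $u$ nonconstant, with period $P\le L/6$ | $C>R_2$ for an explicit $v$, and $C/R_2\to2\log\varphi$ as $P/L\to0$ | 1 |
| $L\ge700$; neither the first nor the last $\lceil L/20\rceil$ symbols of $u$ have period 2 | $C>R_2$ for some $v$ | 2 |
| $z$ is an infinite sequence | all long prefixes of $z$ are universal iff $z$ is constant | 3 |
| $u,v$ differ in one symbol, or share a prefix or suffix of length $\ge2m/3$ | $C=R_2$ | 4 |
| $m=4d-1$, $d\ge2$ | $C>1.07R_2$ for a pair that differs in two symbols and has a common prefix of length $(m-1)/2$ | 5 |
| $G(001,100)$ | $0.3569<C<0.3920$ | 6 |

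## II. The Zero-Error Capacity Problem in Terms of Patterns

Coordinates start at 0, and $x[i,j)$ denotes $x_ix_{i+1}\cdots x_{j-1}$. Fix distinct $u,v\in\mathcal X^L$. Sequences $x,y\in\mathcal X^n$ are *distinguishable* if $\{x[i,i+L),\,y[i,i+L)\}=\{u,v\}$ for some $i$. A *code* is a set of pairwise distinguishable sequences. If $M(n)$ is the largest size of a code of length $n$, then
$$C=\lim_{n\to\infty}\tfrac1n\log M(n).$$

A positive integer $g$ is a *period* of $x$ if $x_i=x_{i+g}$ whenever both symbols exist. We use the theorem of Fine and Wilf [9]: a string with periods $g,h$ and length at least $g+h-\gcd(g,h)$ has period $\gcd(g,h)$.

Let $\ell_{\rm p}$ and $\ell_{\rm s}$ be the lengths of the longest common prefix and suffix of $u$ and $v$. Put
$$\ell=\max\{\ell_{\rm p},\ell_{\rm s}\},\qquad K=L-\ell .$$
Let $a$ and $b$ be the least periods of $u$ and $v$, respectively, that are at least $K$. These are the lengths of the two strings that generate the quasi 2-code, so
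$$R_2=-\log\xi,\qquad\text{where }\xi>0\text{ and }\xi^a+\xi^b=1 .$$
In particular, $R_2\le1/K$. By [6, Theorem 1], $C\ge R_2$. Both $C$ and $R_2$ are unchanged when $u$ and $v$ are exchanged or both are reversed.

**Definition 1.** Let $y,z\in\{u,v\}$. A positive integer $g$ is a *gap from $y$ to $z$* if $g\ge L$ or $y[g,L)=z[0,L-g)$.

Gaps record the possible overlaps, as do the correlations of Guibas and Odlyzko [10].

**Definition 2.** A *pattern* is a string over the *markers* `+`, `-` and the *blank* `.`. The marker `+` stands for $u$ and `-` stands for $v$. The *trace* of a sequence has `+` where an occurrence of $u$ starts, `-` where an occurrence of $v$ starts, and blanks elsewhere. Two patterns, aligned at the left, *conflict* if at some coordinate one has `+` and the other has `-`. A pattern is *admissible* if the distance between any two consecutive markers is a gap from the word of the first to the word of the second.

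Thus two sequences are distinguishable exactly when their traces conflict. The next lemma turns patterns into codes. Its second part is the usual variable-length construction, as in [6], [11].

**Lemma 1.**

1. If $t$ is an admissible pattern of length $N$, then some sequence of length $N+m$ has all the markers of $t$ in its trace.
2. If $t_1,\dots,t_T$ conflict pairwise and all their concatenations are admissible, then $C\ge-\log x^*$, where $x^*$ is the positive root of $\sum_i x^{|t_i|}=1$.

*Proof.* Write $u$ or $v$ starting at each marker, and fill the uncovered coordinates arbitrarily. Consecutive copies agree where they overlap. A coordinate covered by two copies is covered by all copies between them, so all copies agree. This proves the first part. Two different concatenations of equal length conflict in the first factor where they differ. Counting concatenations proves the second part. ∎

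The upper bounds use the deletion argument of [5] and [6, Lemma 4] in the following form.

**Lemma 2.**

1. Let $\omega_1,\dots,\omega_T$ be patterns without blanks, and suppose that no trace conflicts with all of them. Then $C\le-\log x^*$, where $x^*$ is the positive root of $\sum_i x^{|\omega_i|}=1$.
2. If all gaps from $u$ to $v$ are at least $q$ and all gaps from $v$ to $u$ are at least $q'$, then $C\le-\log x^*$, where $x^*$ is the positive root of $x^q+x^{q'}=1$.

*Proof.* Assign each codeword to an $\omega_i$ with which its trace does not conflict. Codewords assigned to $\omega_i$ are not distinguished at the first $|\omega_i|$ positions, so they still form a code after their first $|\omega_i|$ symbols are deleted. Hence $M(n)\le\sum_iM(n-|\omega_i|)$ for large $n$, which gives the first part.

For the second part, let $\omega_1$ consist of $q$ pluses and $\omega_2$ of $q'$ minuses. A trace that conflicts with both has `-` at some $j<q$ and `+` at some $i<q'$. If $i<j$, then $j-i<q$ is a gap from $u$ to $v$. If $j<i$, then $i-j<q'$ is a gap from $v$ to $u$. Both are excluded. ∎

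## III. Capacity and the Quasi 2-Code for Graphs with One Edge

### A. Words that are not universal

We start with periodic words, which are the nearest relatives of constant words.

**Theorem 1.** Let $u\in\mathcal X^L$ be nonconstant with a period $P\le L/6$, and put $\epsilon=P/L$. There is a word $v$ such that $R_2=1/L<C$ and
$$2\log\varphi-O\!\left(\epsilon\log\tfrac1\epsilon\right)\le LC\le\frac{2\log\varphi}{1-\epsilon}.$$
The implied constant is absolute.

*Proof.* Any $P$ consecutive symbols of $u$ include one that differs from $u_{L-1}$. So we can choose an integer $\pi$ with $L/2\le\pi<L/2+P$ such that $g=\pi+P$ satisfies $u_{L-1-g}\ne u_{L-1}$. Note that $g<5L/6$. Let $v$ be a word of length $L$ with period $\pi$ such that
$$v[g,L)=u[0,L-g),\qquad v_0\ne u_0 .$$
These requirements are consistent: since $L\le2\pi$, the coordinates $g,\dots,L-1$ have distinct nonzero residues modulo $\pi$. The words $u$ and $v$ differ in their first symbols and in their last symbols. Thus $a=b=L$ and $R_2=1/L$.

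For the upper bound, observe that $v_0=v_\pi\ne u_0=v_g=v_P$. A substring of $v$ that contains the coordinates $0$ and $P$, or the coordinates $\pi$ and $g$, therefore cannot occur in $u$. It follows that all gaps from $u$ to $v$ are at least $L-P$, and all gaps from $v$ to $u$ exceed $\pi\ge(L-P)/2$. The positive root of $y^2+y=1$ is $1/\varphi$, so Lemma 2 gives $C\le2\log\varphi/(L-P)$.

For the lower bound, we use three gaps: $P$ from $u$ to $u$, $\pi$ from $v$ to $v$, and $g$ from $v$ to $u$. Fix $r\ge2$. For $0\le k\le r$, let the pattern $t_k$ have

- `-` at the coordinates $(k-1)P+i\pi$ for $0\le i<k$, and
- `+` at the coordinates $kg+jP$ for $0\le j<r-k$,

and let it end with $L-1$ blanks after its last marker. For $k\geq1$ the last `-` is at $(k-1)g$, so all concatenations of these patterns are admissible. If $k<k'$, then $t_{k'}$ has `-` at
$$(k'-1)P+k\pi=kg+(k'-1-k)P,$$
where $t_k$ has `+`. Hence the patterns conflict pairwise. Their lengths are
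$$|t_k|=L+(r-1)P+k\pi\quad(k<r),\qquad |t_r|=|t_{r-1}|.$$

Take $r=2$ and $x=2^{-1/L}$. Then
$$\sum_kx^{|t_k|}\ge\tfrac12\left(2^{-\epsilon}+2^{1/2-2\epsilon}\right)\ge\tfrac12\left(2^{-1/6}+2^{1/6}\right)>1,$$
and Lemma 1 gives $C>1/L$.

For general $r$ and $k<r$ we have $|t_k|\le(k+2)(L/2+rP)$. The function
$$f(y)=y^2+y^3+\dots+y^{r+1}+y^{r+1}$$
equals $1-\varphi^{-r-2}$ at $y=1/\varphi$. All its exponents are at least 2, so $f(y)\ge1$ at $y=\varphi^{-1}(1-\varphi^{-r-2})^{-1/2}$. Lemma 1 now gives
$$LC\ge\frac{2\log\varphi+\log(1-\varphi^{-r-2})}{1+2r\epsilon}.$$
Choosing $r=\lceil\log_\varphi(1/\epsilon)\rceil$ completes the proof. ∎

**Example 1.** Let $u=010101010101$ and $v=110101011010$, so that $P=2$, $\pi=7$ and $g=9$. For $r=2$, the pattern $t_0$ has `+` at 0 and 2. The pattern $t_1$ has `-` at 0 and `+` at 9, and $t_2$ has `-` at 2 and 9. The lengths are $14,21,21$, which gives $C>0.086>1/12=R_2$.

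We do not claim that the word $v$ in Theorem 1 maximizes $C/R_2$ for the given $u$.

The remaining examples rely on a code in which each block is adapted to the block that follows it. Let $\kappa=-\log\lambda$, where $\lambda=0.78079\ldots$ is the positive root of
$$x^6+2x^8+2x^{10}+5x^{11}=1 .$$
Then $\kappa>0.3569$ and $3\kappa>1.07$.

**Lemma 3.** Suppose that $d$ is a gap from $u$ to $v$ and that $2d$ is a gap from $v$ to $u$. Suppose also that $jd$ is a gap from either word to either word for all $j\ge3$. Then $C\ge\kappa/d$.

*Proof.* Call a pattern *regular* if consecutive markers at distance 1 always read `+-` and consecutive markers at distance 2 always read `-.+`. Inserting $d-1$ blanks after each symbol turns a regular pattern into an admissible one and preserves conflicts.

The following operations put a prefix in front of a pattern $t$.

| Operation | Prefix if $t$ begins with `-` | Prefix otherwise |
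|---|---|---|
| $A$ | `+-.+` | `+-..` |
| $B$ | `-..+` | `.+-.` |
| $D$ | `-.+-..` | the same |
| $E$ | `+..-.+..-..` | the same |
| $U$ | `+..` | the same |
| $V$ | `-..` | the same |

Each operation preserves regularity. Let $\mathcal F_0$ consist of the single pattern `+`, and let $\mathcal F_n$ be empty for $n<0$. Define
$$\mathcal G_n=A\mathcal F_{n-4}\cup BU\mathcal F_{n-7}\cup BV\mathcal F_{n-7}\cup D\mathcal F_{n-6},$$
$$\mathcal F_n=A\mathcal G_{n-4}\cup B\mathcal G_{n-4}\cup D\mathcal F_{n-6}\cup E\mathcal F_{n-11}\qquad(n\ge1).$$
All patterns in $\mathcal F_n$ and $\mathcal G_n$ are regular and have length $n+1$. We show by induction that each of these sets is pairwise conflicting.

Two patterns in the same term of a union conflict by the induction hypothesis. For arbitrary $t,t',t''$, the patterns $At$, $Bt'$ and $Dt''$ conflict pairwise within their first four symbols. The patterns $BUt$ and $BVt'$ conflict in the fifth symbol, and $Et$ and $Dt'$ conflict in the first.

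It remains to compare $Et$ with $As$ and $Bs$, where $s\in\mathcal G_{n-4}$. The fourth, sixth and ninth symbols of $Et$ are `-`, `+` and `-`. There are three possibilities.

- If $s$ begins with `-`, then the fourth symbol of $As$ and $Bs$ is `+`.
- If $s=At'$, then their sixth symbol is `-`.
- If $s=BUt'$, then their ninth symbol is `+`.

These cover all $s$, and each gives a conflict. In particular, the unions are disjoint, so $f_n=|\mathcal F_n|$ satisfies
$$f_n=f_{n-6}+2f_{n-8}+2f_{n-10}+5f_{n-11}\qquad(n\geq1).$$
Its exponential growth rate is $\kappa$. By Lemma 1, $M(d(n+1)+m)\ge f_n$, and the result follows. ∎

**Theorem 2.** Let $k\ge3$ and $L\ge3k+22$. If neither $u[0,k)$ nor $u[L-k,L)$ has period 2, then there is a word $v$ with
$$C\ge1.07\,\frac{L-k+1}{L+11}\,R_2 .$$
In particular, for $L\ge700$ the fraction of universal words in $\mathcal X^L$ is at most $2|\mathcal X|^{2-\lceil L/20\rceil}$.

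*Proof.* Consider the four integers $d$ from $\lceil L/3\rceil$ to $\lceil L/3\rceil+3$. They satisfy $L\le3d\le L+11$ and $L-2d\ge k$. For each of them, choose $v^{(d)}\in\mathcal X^L$ that begins with $u[d,L)$ and ends with $u[0,L-2d)$. This is possible because $3d\ge L$.

Call $d$ *left-bad* if $v^{(d)}$ and $u$ have the same first $k$ symbols, and *right-bad* if they have the same last $k$ symbols. Two left-bad values at distance 1 or 2 would give $u[0,k)$ period 2. Two consecutive right-bad values would give $u[L-k,L)$ period 2.

Suppose that all four values are bad. At most two are right-bad, so at least two are left-bad, and the left-bad values must be exactly the first and the last. Then the middle two are both right-bad, a contradiction.

Take a value $d$ that is not bad and put $v=v^{(d)}$. Then $\ell<k$, so $R_2\le1/(L-k+1)$. Lemma 3 applies and gives $C\ge3\kappa/(L+11)$. This proves the inequality.

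For $k=\lceil L/20\rceil$ and $L\ge700$, the factor exceeds $1.07\cdot0.95L/(L+11)>1$. Only $|\mathcal X|^2$ strings of length $k$ have period 2, which gives the last assertion. ∎

These constructions lead to a converse of the optimality theorem of [6].

**Theorem 3.** Let $z$ be an infinite sequence over $\mathcal X$. The word $z[0,L)$ is universal for all sufficiently large $L$ if and only if $z$ is constant.

*Proof.* Constant words are universal by [6, Theorem 2]. Let $z$ be nonconstant. We find infinitely many $L$ for which $u=z[0,L)$ is not universal.

If $z$ has period 2, Theorem 1 applies. Otherwise, fix $k$ such that $z[0,k)$ does not have period 2, and distinguish three cases.

*Case 1: $z_i\ne z_{i+2}$ for infinitely many $i$.* Theorem 2 applies with $L=i+3$ for all large such $i$.

*Case 2: $z$ eventually alternates between two different symbols.* Let $L=3d$ with $d$ large and odd. Write $u=XYZ$ with blocks of length $d$, and put $v=ZXY$. The block $Z$ has period 2, so $\ell_{\rm p}<k$. Since $d$ is odd, $Y$ and $Z$ end differently, so $\ell_{\rm s}=0$. Lemma 3, with $u$ and $v$ exchanged, gives
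$$C\ge3\kappa/L>1/(L-k+1)\ge R_2$$
for large $d$.

*Case 3: $z$ is eventually constant, say equal to 1.* Write $u=1^cX1^\gamma$, where $X$ neither begins nor ends with 1 and $\gamma$ is large. Put $v=1^\gamma X1^c$. Then $\ell=c$ and $a=b=K$. Every integer at least $K$ is a gap from either word to either word.

Let $i=c+|X|$ and $j=\gamma-c$, so that $i+j=K$. Every integer at least $i$ is a gap from $u$ to $v$, and $j$ is a gap from $v$ to $u$. For large $\gamma$ we have $j-i\ge i$. Take the three patterns with

- `+` at $0$ and `-` at $i$;
- `+` at $i$ and `-` at $j$;
- `-` at $0$ and `+` at $j$,

each followed by $K-1$ blanks. They conflict pairwise, and their concatenations are admissible. At $x=2^{-1/K}$,
$$x^{K+i}+2x^{K+j}=\tfrac12\left(2^{-i/K}+2^{i/K}\right)>1 .$$
By Lemma 1, $C>1/K=R_2$. ∎

### B. Pairs for which the quasi 2-code is optimal

We now place the hypothesis on the pair $u,v$. Let $w$ be a common prefix or common suffix of $u$ and $v$ of length $\ell$.

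**Theorem 4.** We have $C=R_2$ in each of the following cases.

1. The words $u$ and $v$ differ in exactly one coordinate.
2. $\ell\ge2m/3$.
3. $\ell\ge m/2$, and whenever $g,h\le m-\ell$ are periods of $w$, so is $\gcd(g,h)$.

In case 1, $\ell_{\rm p}+\ell_{\rm s}=m$, so all three cases have $\ell\ge m/2$. After a reversal if necessary, we assume until the end of the proof that $w$ is a prefix and $\ell=\ell_{\rm p}\ge m/2$. Call a gap *short* if it is less than $K$. A short gap $g$ satisfies $g\le m-\ell\le\ell$. Two lemmas prepare the proof.

**Lemma 4.** Let $y\in\{u,v\}$.

1. A gap from $y$ that is not short is at least $a$ if $y=u$, and at least $b$ if $y=v$.
2. If $g$ is a short gap from $y$ to $z$, then $y[0,\ell+g)$ has period $g$. Moreover, $y_{\ell+g}=y_\ell$ if and only if $z=y$.
3. If there is a short gap from $y$ to the other word, then it is the only short gap from $y$.

*Proof.* For a gap $g\ge K$, the overlap lies inside the common prefix, so $g$ is a period of $y$. This proves 1). For a short gap $g$ from $y$ to $z$, we have $y_{i+g}=z_i$ for $0\le i\le\ell$. Since $u$ and $v$ first differ at $\ell$, this proves 2).

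For 3), let $g<h$ be short gaps from $y$ and put $e=\gcd(g,h)$. The string $y[0,\ell+g)$ has periods $g$ and $h$ and length at least $g+h$, so it has period $e$. The string $y[0,\ell+h)$ has period $h$ and its first $h$ symbols have period $e$, so it too has period $e$. Hence $y_{\ell+g}=y_\ell$, and by 2), $g$ is a period of $y$. Then all of $y$ has period $e$, and $y_{\ell+h}=y_\ell$. By 2), both gaps lead from $y$ to itself. ∎

**Lemma 5.** If there is a short gap $q$ from $u$ to $v$ and no short gap from $v$, then $C\le R_2$.

*Proof.* By Lemma 4, the markers of any trace split into *groups*. A group is a single marker, or a *pair* consisting of a `+` and a `-` at distance $q$ after it. The next group starts at least $a$ after the last marker of a group if that marker is `+`, and at least $b$ after it otherwise.

Let $\sigma_j$ be `+` when $\lfloor j/q\rfloor$ is even and `-` when it is odd. Let $\bar\sigma$ be the opposite sequence. Every group agrees with exactly one of $\sigma$ and $\bar\sigma$.

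*Case 1: $a\ge b$.* By Lemma 1, $q+b$ is a gap from $u$ to $v$. It is not short, so $a\le q+b$. We apply Lemma 2 to $\sigma[0,a)$ and $\bar\sigma[0,b)$.

A trace without markers conflicts with neither. Otherwise, its second group, if there is one, starts at a coordinate at least $b$. So if the first group agrees with $\bar\sigma$, the trace does not conflict with $\bar\sigma[0,b)$.

If the first group agrees with $\sigma$, then it ends with a `+`, or with a `-` at a coordinate at least $q$. In both cases the second group starts at a coordinate at least $a$, and the trace does not conflict with $\sigma[0,a)$. Lemma 2 gives $C\le R_2$.

*Case 2: $a<b$.* Here $\xi^b<1/2$, and we use Shannon's fractional covering argument [1]. For $0\le r<a$, partition the integers into the intervals $[r+ia,\,r+(i+1)a)$. Form a random sequence of signs by choosing, independently on each interval,

- $\sigma$ with probability $\xi^b$;
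- $\bar\sigma$ with probability $\xi^b$;
- all pluses with probability $1-2\xi^b$.

Fix a codeword of length $n$, and let $p_r$ be the probability that its trace does not conflict with the random sequence. Different groups are at distance at least $a$, so they meet different intervals. Hence $p_r$ is a product over the groups.

A single `+` contributes $1-\xi^b=\xi^a$, and a single `-` contributes $\xi^b$. A pair contributes $\xi^b$ if it lies in one interval and $\xi^{a+b}$ if it is split. Since $q<a$, each pair is split for exactly $q$ of the $a$ values of $r$. Therefore
$$\Big(\prod_{r=0}^{a-1}p_r\Big)^{1/a}=\xi^{\,an_1+bn_2+(q+b)n_3},$$
where $n_1,n_2,n_3$ count the single pluses, the single minuses and the pairs.

The amount that a group contributes to this exponent is at most the distance from its start to the start of the next group. Allowing for the last group, the exponent is at most $n+b$. The inequality of arithmetic and geometric means gives $\frac1a\sum_rp_r\ge\xi^{n+b}$.

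Any fixed sequence of signs conflicts with the traces of all codewords except at most one. Summing over the code, we obtain $M(n)\,\xi^{n+b}\le1$, so $C\le R_2$. ∎

*Proof of Theorem 4.* Only the bound $C\le R_2$ is needed. If there is no short gap from either word to the other, it follows from Lemma 4 and Lemma 2 with $q=a$ and $q'=b$.

Otherwise, by symmetry, let $g$ be a short gap from $u$ to $v$. By Lemma 5, it suffices to show that there is no short gap from $v$. Suppose that $h$ is one.

By Lemma 4, $g$ and $h$ are periods of $w$, and
$$u_\ell=w_{\ell-g},\qquad v_\ell=w_{\ell-h}.$$
Since $u_\ell\ne v_\ell$, the number $\gcd(g,h)$ is not a period of $w$. This is a contradiction in case 3. By the theorem of Fine and Wilf, it also gives $\ell<g+h\le2(m-\ell)$, a contradiction in case 2.

In case 1, the words differ only at $\ell$. If $h$ is a gap from $v$ to itself, then
$$u_\ell=v_{\ell-g}=v_{\ell-g+h}=u_{\ell+h}=v_{\ell+h}=v_\ell,$$
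which is false.

If $h$ is a gap from $v$ to $u$, then Lemma 1 gives a sequence of length $g+h+L$ that contains $u$ at $0$, $v$ at $g$ and $u$ at $g+h$. This sequence has period $g+h$, so all its substrings of length $g+h$ contain each symbol equally often. Since $g+h\le m$, we can choose an interval of $g+h$ coordinates in $[0,L)$ that contains $\ell$. The restrictions of $u$ and $v$ to this interval differ in exactly one symbol, so their symbol counts differ. This is the final contradiction. ∎

The next result shows that "one coordinate" cannot be replaced by "two coordinates" in Theorem 4, and that $2/3$ cannot be replaced by any constant below $1/2$.

**Theorem 5.** Let $d\ge2$, $X=10^{d-1}$ and $Y=10^{d-2}1$. The words $u=XXYX$ and $v=XYXX$ differ in two coordinates and satisfy $\ell=(m-1)/2$ and $C>1.07R_2$.

*Proof.* Here $m=4d-1$, and the words differ only at $2d-1$ and $3d-1$. Thus $\ell=2d-1$ and $K=2d+1$. Both words begin and end with $X$, so $3d$ is a gap from either word to either word.

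A period strictly between $2d$ and $3d$ must be the coordinate of a 1, since both words begin with 1. The word $v$ has no such coordinate. For $u$ the only candidate is $3d-1$, and it fails because $u_{3d}\ne u_1$. Hence $a=b=3d$ and $R_2=1/(3d)$.

Finally, $d$ is a gap from $u$ to $v$ and $2d$ is a gap from $v$ to $u$. Lemma 3 gives $C\ge3\kappa R_2$. ∎

## IV. The Unsolved Binary Channel with Two Memories

Theorem 4 covers Cases 1–5 and 10 of the table in [6]. We now turn to Case 11 and show that neither bound in [6, Theorem 13] is tight.

**Theorem 6.** The capacity of $G(001,100)$ satisfies
$$0.3569<\kappa\le C\le-\log\mu<0.3920,$$
where $\mu=0.76208\ldots$ is the positive root of $3x^6+2x^7+x^8=1$.

*Proof.* Let $u=100$ and $v=001$. Then 1 is a gap from $u$ to $v$ and 2 is a gap from $v$ to $u$. Lemma 3 with $d=1$ gives the lower bound.

For the upper bound, note that an occurrence of $001$ starts strictly between the starts of any two occurrences of $100$, and vice versa. Also, $100$ cannot start one coordinate after $001$. So in every trace the markers alternate and `-+` does not occur.

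Pad the trace with infinitely many blanks. We add markers in a way that preserves these two properties. This can only create further conflicts.

- If the first marker is a `+` preceded by at least two blanks, put `-` at coordinate 0.
- If the first marker is a `-` preceded by a blank, or if there is no marker, put `+` at coordinate 0.
- Then, working from left to right, replace `+...` by `+-.+` and `-....` by `-.+-.`.

The resulting pattern begins with `+`, `.+` or `-`. Each `+` is followed by a `-` at distance 1, 2 or 3, and each `-` by a `+` at distance 2, 3 or 4. Listing these choices shows that the pattern begins with one of the twenty strings in the right column of Table II.

**Table II. Six blocks for $G(001,100)$**

| Block | Beginnings of patterns |
|---|---|
| `-++-++` | `-.+-`, `-...+.` |
| `++--++` | `+..-`, `+.-..`, `.+.-`, `.+-..`, `.+-.+.` |
| `+--+-+` | `+-.+-`, `+-...+` |
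| `-+++--+` | `-.+.-`, `-.+..-`, `-..+-`, `-..+.-`, `.+..-` |
| `+--++--` | `+-.+.`, `+-..+`, `+.-.+` |
| `-+-++--+` | `-..+..-`, `-...+-`, `.+-.+-` |

Each listed beginning agrees with the block in its row, and the block is at most two symbols longer. No conflict can occur in these extra symbols, for the following reasons.

- If the beginning ends with `-`, the next symbol is blank and the one after it is blank or `+`. The block has `+` in that second place whenever it extends so far.
- For the two beginnings that end with `-..`, the one extra symbol is blank or `+`, and the block has `+`.
- In the fifth row, neither extra symbol can be `+`, and the block has `-` in both places.

All other beginnings are as long as their blocks. Thus no trace conflicts with all six blocks. Their lengths are $6,6,6,7,7,8$, and Lemma 2 gives the upper bound. ∎

## V. Conclusion

The optimality theorem for constant words does not extend to any nonconstant word of period at most one sixth of its length, nor to all long prefixes of any nonconstant sequence. For words whose period is small compared with their length, we exhibited graphs whose capacity is asymptotically $2\log\varphi$ times the rate of the quasi 2-code. The code is nevertheless optimal for all pairs at Hamming distance one and for all pairs with $\ell\ge2m/3$.

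Three questions are not settled here. First, Theorems 1–3 leave room for long nonconstant universal words that begin or end with a long stretch of period 2, and we do not know whether such words exist. Second, the infimum of the constants $\theta$ for which $\ell\ge\theta m$ forces $C=R_2$ lies between $1/2$ and $2/3$. By Theorem 4, any counterexample with $\ell\ge m/2$ must have a common prefix or suffix with two short periods whose greatest common divisor is not a period. Third, the exact capacity of $G(001,100)$ remains unknown.
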